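\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\algnewcommand{\Parameters}[1]{\item[\textbf{Parameters:}]{#1}}
\algnewcommand{\Init}[1]{\item[\textbf{Initialize:}]{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Le}{L^{\mathrm{e}}}
\DeclareMathOperator{\osc}{osc}

\title{The Price of Unknown Accuracy\\in Bandits With Evolving Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with evolving observations, an adversary may revise the feedback on past rounds at any time. With full information the regret is $\widetilde O(\sqrt{T+D})$, where $D$ accumulates the error in the observed loss totals. We study what a bandit algorithm can guarantee in terms of $D$ without being told its value. We prove that regret at most $r$ on instances with $D=0$ forces regret $\widetilde\Omega(\min\{D,T^{3/2}\}/r)$ at inaccuracy $D$, already for two actions and an oblivious adversary. For every $r\ge T^{2/3}$ we give an algorithm whose regret is $r+\min\{D,T^{3/2}\}/r+\sqrt D$ for all $D$ at once, up to factors polynomial in $\ln T$ and the number of actions. For a fixed number of actions, these guarantees are thus Pareto optimal up to logarithms. In particular, a parameter-independent bound $\widetilde O(T^\alpha+\sqrt D)$ is possible if and only if $\alpha\ge3/4$.
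\end{abstract}

\section{Introduction}\label{sec:intro}
A report can be reliable in aggregate and unreliable in detail. An advertising platform, for example, may keep moving the credit for purchases between past impressions while the total of each campaign stays nearly correct. The advertiser sees the revisions, but has no certified figures against which to measure their accuracy.

Bar-On and Mansour \cite{BM} introduced a model for such feedback. There are $K\ge2$ actions and $T$ rounds. An oblivious adversary fixes true losses $\ell_t\in[0,1]^K$ and reports $\ell_\tau^{(t)}\in[0,1]^K$ for all $\tau\le t$. After playing $a_t$, the agent sees $\ell^{(t)}_\tau$ for every $\tau\le t$ in the full-information setting, and only the entries $\ell^{(t)}_{\tau,a_\tau}$ in the bandit setting. The regret is $R(T)=\max_a\E\sum_t(\ell_{t,a_t}-\ell_{t,a})$. The true totals, the observed totals and the \emph{inaccuracy} are
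\[
L_t=\sum_{\tau<t}\ell_\tau,\qquad \Le_t=\sum_{\tau<t}\ell_\tau^{(t-1)},\qquad D=\sum_{t=1}^T\|\Le_t-L_t\|_\infty .
\]

They prove a bound of $O(\sqrt{(T+D)\ln K})$ with full information. For bandits, when revisions stop soon enough, they prove $\widetilde O(\sqrt{KT+\Lambda})$ with $\Lambda=\sum_{\tau\le t\le T}\min\{1,\|\ell_\tau^{(t)}-\ell_\tau\|_2\}$. Errors cannot cancel in $\Lambda$, so it may be of order $T^2$ when $D=0$. Both algorithms are tuned using the inaccuracy, and a doubling trick is suggested for removing this requirement.

\paragraph{Unknown accuracy}
The natural common improvement of these results is a bandit algorithm whose regret depends on $D$ and which needs no bound on $D$. A doubling trick does not directly provide one, because the agent never observes $D$. For a given algorithm, let
\[
\cR(D)\triangleq\text{the supremum of $R(T)$ over instances with inaccuracy at most $D$}.
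\]
We ask which functions $\cR(\cdot)$ a single bandit algorithm can achieve.

Throughout, $T\ge64$ is known. The notation $\widetilde O,\widetilde\Omega$ hides logarithms, and $\lesssim$ hides a factor polynomial in $K$ and $\ln T$. We write $\Delta X_t=X_t-X_{t-1}$ and $\osc(v)=\max_av_a-\min_av_a$.

\subsection{Contributions and outline}
\paragraph{Lower bound}
Our main result, in Section~\ref{sec:lower}, is that every bandit algorithm satisfies
\[
\cR(0)\,\cR(D)=\Omega\!\left(\frac{\min\{D,T^{3/2}\}}{\ln T}\right)\qquad\text{for all }D\ge T.
\]
So up to $D=T^{3/2}$, no form of adaptation beats the trade-off $1/\eta+\eta D$ of a fixed learning rate by more than a logarithm. The proof builds accurate and inaccurate instances on which the observations have exactly the same law, however the agent explores.

\paragraph{Matching algorithm}
Section~\ref{sec:momentum} develops a full-information subroutine. Section~\ref{sec:bandit} uses it to construct, for each $r\ge T^{2/3}$, a bandit algorithm with
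\[
\cR(D)\lesssim r+\frac{\min\{D,T^{3/2}\}}{r}+\sqrt D\qquad\text{for all }D .
\]
For fixed $K$ this matches the lower bound at every $D$, including its saturation at $T^{3/2}$.

\paragraph{Applications}
Section~\ref{sec:apps} draws the consequences for fixed $K$. An agent that knows $D$ can guarantee $\widetilde O(T^{2/3}+\sqrt D)$. Without this knowledge, the best guarantee of that form is $\widetilde O(T^{3/4}+\sqrt D)$. With full information the same ignorance costs at most logarithmic factors.

The proofs of the lemmas are in the appendix.

\subsection{Additional related works}
When the true losses arrive and are recognizable as such, adaptation is cheap. Zimmert and Seldin \cite{ZS} adapt to an unknown total delay. With full information, Flaspohler et al.\ \cite{Fl} and Hsieh et al.\ \cite{Hs} exploit hints about delayed losses, and the former adapt to the cumulative hint error. Baghi \cite{Ba} proves a lower bound for delayed bandits with stale losses as hints, for a given error budget. Yang et al.\ \cite{Ya} show that an unknown corruption budget can force linear regret. Their attacker sees the played action, whereas our adversary is oblivious. We know of no published bound on the cost of adapting to $D$.

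Pareto frontiers for bandits appear in \cite{La,Ha}, where they come from the cost of exploration. In our construction exploration is free. We borrow the device of Gaussian noise shared by the actions from \cite{CDS,GL}. The step showing that a good agent must correlate with the noise is in the spirit of fingerprinting arguments \cite{Dw}.

Our algorithm uses several known ideas: following trends at many scales \cite{KP}, spending negative regret \cite{Ag}, and exploring an action less as it falls behind \cite{DH}. Its dead zone is a discrete sweeping process \cite{Mo}, and its analysis uses the triangular discrimination \cite{To}.

\section{Indistinguishable worlds}\label{sec:lower}
We construct two random instances, called worlds A and B. They have two actions, and any further actions are copies of action $2$. Fix $T\le D\le T^{3/2}$, set
\[
h=\lfloor D/T\rfloor,\qquad M=\lceil T/2\rceil,\qquad n=\left\lfloor\frac T{4h}\right\rfloor,\qquad b=\frac h{40\sqrt{\ln T}},
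\]
and let $s\in(0,b]$ be a parameter. The first $M$ rounds are followed by blocks $0,1,\dots,n$ of $h$ rounds each. Since $h\le\sqrt T\le T/8$, the blocks fit in the horizon and $nh\ge T/8$.

\paragraph{Signal and noise}
The signal is a random walk $W_j=w_1+\dots+w_j$ with independent steps $w_j\sim\mathcal N(0,s^2)$. Independently of it, draw noise variables $z_{j,\tau,a}\sim\mathcal N(0,b^2/M)$ for $j\in[n]$, $\tau\in[M]$ and $a\in\{1,2\}$. They are independent across pairs $(j,\tau)$, and
\[
z_{j,\tau,1}=z_{j,\tau,2}\ \text{ in world A},\qquad z_{j,\tau,1},\,z_{j,\tau,2}\ \text{ are independent in world B}.
\]
Let $Z_{j,a}=\sum_\tau z_{j,\tau,a}\sim\mathcal N(0,b^2)$, and put $w_0=Z_{0,a}=Z_{n+1,a}=0$.

\paragraph{Reports}
All information is delivered by revising the first $M$ rounds. Define tables
\[
\Theta_j(\tau,1)=z_{j,\tau,1}+W_j/M,\qquad\Theta_j(\tau,2)=z_{j,\tau,2},\qquad\Theta_0=0 .
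\]
Until the end of block $0$ every report is $1/2$. If $t$ is the $k$-th round of block $j\ge1$, then
\[
\ell^{(t)}_{\tau,a}=\tfrac12+\left(1-\tfrac kh\right)\Theta_{j-1}(\tau,a)+\tfrac kh\,\Theta_j(\tau,a)\qquad(\tau\le M).
\]
These reports are frozen after block $n$. Reports about rounds $\tau>M$ always equal $1/2$.

\paragraph{True losses}
Outside the blocks all true losses are $1/2$. In each round of block $j$ they are
\[
\begin{array}{c|cc}
&\text{action }1&\text{action }2\\\hline
\text{world A}&\frac12+\frac1h(w_j+Z_{j,1}-Z_{j-1,1})&\frac12+\frac1h(Z_{j,1}-Z_{j-1,1})\\[3pt]
\text{world B}&\frac12+\frac1h(w_j+Z_{j+1,1}-Z_{j,1})&\frac12
\end{array}
\]
with $Z_{-1,1}=0$. In world A the observed totals are exact, and the noise affects both actions equally. In world B the noise enters the true losses one block before it enters the reports, so an agent that reacts to it is always late.

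\subsection{Analysis}
Fix an algorithm, and extend it to reports outside $[0,1]$ by clipping them. Let $f_j$ be the fraction of block $j$ in which it plays action $1$. The relevant quantities are
\[
U=\sum_{j=1}^nf_jw_j,\qquad V=\sum_{j=0}^nf_j\,(w_j+Z_{j+1,1}-Z_{j,1}),
\]
which are the regrets against action $2$ in worlds A and B, respectively.

\begin{lemma}\label{lem:legal}
$\E_{\mathrm A}[U]+s\sqrt{n/(2\pi)}\le\cR(0)+\frac14$ and $\E_{\mathrm B}[V]\le\cR(D)+\frac14$.
\end{lemma}

Thus an agent with small $\cR(0)$ must profit from the signal in world A. The next lemma turns that profit into a much larger loss in world B.

\begin{lemma}\label{lem:transfer}
$\E_{\mathrm B}[V]=-\left(b^2/s^2-1\right)\E_{\mathrm A}[U]$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $K\ge2$, every bandit algorithm and every $D\ge T$,
\[
\cR(0)\,\cR(D)\ge\frac{c\min\{D,T^{3/2}\}}{\ln T}.
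\]
\end{theorem}
\begin{proof}
Since $\cR$ is nondecreasing, we may assume $D\le T^{3/2}$. Let $r=\cR(0)$. The first round alone can force regret $1/2$, so $r\ge1/2$. Put $s^2=8\pi r^2/n$.

If $s^2>b^2/2$, then $\cR(0)\cR(D)\ge r^2\ge nb^2/(16\pi)$. Otherwise Lemma~\ref{lem:legal} gives $\E_{\mathrm A}[U]\le-r+\frac14\le-r/2$, and by Lemmas~\ref{lem:legal} and~\ref{lem:transfer},
\[
2\cR(D)\ge\E_{\mathrm B}[V]\ge\frac{b^2}{2s^2}\cdot\frac r2=\frac{nb^2}{32\pi r}.
\]
In both cases $\cR(0)\cR(D)\ge nb^2/(64\pi)$. Finally, $nb^2=nh^2/(1600\ln T)$ and $nh^2\ge Th/8\ge D/16$.
\end{proof}

\section{Exponential Weights with momentum}\label{sec:momentum}
Errors in the totals hurt an agent whose distribution moves a lot. The subroutine of this section earns negative regret whenever it moves enough to be hurt, and that gain can pay for a smaller learning rate.

\paragraph{Filtering}
Observed totals may jump, so we first limit their speed. The \emph{filter} of a sequence $Y_1,Y_2,\ldots\in\mathbb R^K$ is defined by $X_0=0$ and
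\[
X_{t,a}=\operatorname{median}\{X_{t-1,a}-1,\ Y_{t,a},\ X_{t-1,a}+2\}.
\]
Let $X^*$ be the filter of $\Le$, and let $E_t=L_{t+1}-X^*_t$. Both sequences are determined by the instance.

\begin{lemma}\label{lem:filter}
$\|\Delta E_t\|_\infty\le2$ for all $t$, and $\|E_T\|_\infty^2+2\sum_{t=1}^T\|E_t\|_\infty\le6(T+D)$.
\end{lemma}

\paragraph{Momentum}
Algorithm~\ref{alg:momentum} computes the Exponential Weights distribution $p_t$. It also keeps $J=\lceil\log_2T\rceil$ anchors $q^j_t$ that pursue $p_t$ at speeds $\mu_j=2^{-j}$. It pushes $p_t$ away from each anchor using the map
\[
\Gamma(p,q)_i=p_i\,(1-\sigma_i+p\cdot\sigma),\qquad\sigma_i=\left(\frac{q_i}{p_i+q_i}\right)^2,
\]
which sends two positive probability vectors to a probability vector.

\begin{algorithm}[ht]
\caption{Exponential Weights with momentum}\label{alg:momentum}
\begin{algorithmic}[1]
\Parameters{Number of experts $n$; $T$; $\eta>0$.}
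\Init{$q^j_0$ uniform on $[n]$ for all $j\in[J]$.}
\For{$t=1,2,\dots$}
\State Set $p_{t,i}\propto\exp(-\eta\sum_{\tau<t}x_{\tau,i})$.
\State Obtain each $q^j_t$ by moving $q^j_{t-1}$ straight toward $p_t$ by $\ell_1$-distance $\min\{\mu_j,\|p_t-q^j_{t-1}\|_1\}$.
\State Output $\nu_t=\frac1J\sum_j\Gamma(p_t,q^j_t)$ and receive a loss vector $x_t\in\mathbb R^n$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:momentum}
Consider the first $m$ rounds of any run of Algorithm~\ref{alg:momentum}, and let $\Psi=\sum_{t\le m}\sum_j\mu_j\|p_t-q^j_t\|_1$. Then:
\begin{enumerate}
\item[(i)] $\displaystyle\sum_t\nu_t\cdot x_t-\min_i\sum_tx_{t,i}\le\frac1\eta\Big(\ln n-\frac\Psi{8J}\Big)+2\eta\sum_t\osc(x_t)^2$.
\item[(ii)] $\sum_{t<m}\|\nu_{t+1}-\nu_t\|_1\le6\eta\sum_t\osc(x_t)$.
\item[(iii)] For every $j\in[J]$ and all $Y_0,\dots,Y_m\in\mathbb R^n$ with $\|\Delta Y_t\|_\infty\le2$,
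\[
\sum_{t=1}^m\nu_t\cdot\Delta Y_t\le7\mu_j\sum_{t=1}^m\|Y_t\|_\infty+\frac{12\Psi+4}{\mu_j}.
\]
\end{enumerate}
\end{lemma}

The observable quantity $\Psi$ is both the gain in (i) and the exposure to errors in (iii). Doubling on $\Psi$ shows that Theorem~\ref{thm:lower} is specific to bandit feedback.

\begin{corollary}\label{cor:full}
With full information, an algorithm that is not given $D$ achieves $R(T)=\widetilde O(\sqrt{T+D})$.
\end{corollary}

\section{A Pareto optimal bandit algorithm}\label{sec:bandit}
A bandit agent's estimates of the totals have noise of order $\sqrt T$. Treating this noise as further inaccuracy would cost $T^{3/4}$ even when $D=0$. Algorithm~\ref{alg:bandit} instead feeds the subroutine a coarse path that ignores small fluctuations. It responds to those fluctuations through a separate linear term, in which the noise nearly averages out.

Let $\kappa=c_0K\ln T$, where $c_0$ is a sufficiently large absolute constant. Fix $r$ with $\kappa^5T^{2/3}\le r\le T$, and put
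\[
\rho=\kappa\sqrt{T/r},\qquad\omega=\sqrt K\rho .
\]

\paragraph{Loss estimates}
Let $\pi_\tau$ be the distribution played in round $\tau$, and define
\[
\widehat L_{t,a}=\sum_{\tau<t}\ell^{(t-1)}_{\tau,a}\frac{\mathbf 1[a_\tau=a]}{\pi_{\tau,a}}.
\]
Let $X$ be the filter of $\widehat L$. The \emph{gap} and the \emph{scale} of action $a$ are
\[
g_{t,a}=X_{t,a}-\min_iX_{t,i},\qquad G_{t,a}=\max\Big\{r,\ \max_{\tau\le t}g_{\tau,a}\Big\}.
\]
Let $\bar G_{t,a}$ be the least number in $\{r,2r,4r,\dots\}$ that is at least $G_{t,a}$. Action $a$ will be explored at a rate of order $r/(KG_{t,a})$, which keeps its noise below $\rho\sqrt{G_{t,a}}$.

\paragraph{Coarse path}
We measure fluctuations in the seminorm
\[
\|v\|_t^2=\min_{y\in\mathbb R}\sum_a\frac{(v_a-y)^2}{G_{t,a}}=v\cdot Q_tv .
\]
Here $Q_t$ is the symmetric matrix given by $(Q_tv)_a=(v_a-y(v))/G_{t,a}$, where $y(v)$ is the minimizer. The entries of $Q_tv$ sum to zero. The coarse path starts at $C_0=0$ and follows
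\[
C_t=C_{t-1}+\theta_t(X_t-C_{t-1}),
\]
where $\theta_t\in[0,1)$ is the least value for which $\|X_t-C_t\|_t\le2\omega$. For the linear term we use $\widetilde X_{t,a}$, the projection of $\widehat L_{t,a}$ onto the interval $X_{t,a}\pm2\rho\sqrt{G_{t,a}}$.

\paragraph{Experts}
The algorithm keeps a \emph{level} $S_t$, which grows with its negative regret. Action $i$ is \emph{safe} in round $t$ if $\bar G_{t,i}\le\kappa^4S_t$. For each safe $i$ and each $a\in[K]$ there is an expert that plays the distribution
\begin{equation}\label{eq:experts}
u^{i,a}=\gamma+\beta_ae_a+(1-\|\gamma\|_1-\beta_a)e_i,\quad\text{where}\quad\gamma_a=\frac r{2K\bar G_{t,a}},\quad\beta_a=\frac12\min\Big\{1,\frac{\kappa^4S_t}{\bar G_{t,a}}\Big\}.
\end{equation}
An action that was once far behind has a noisy estimate, so at first it receives only the small stake $\beta_a$. If it catches up, the gain from this stake raises the level until the action is safe.

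\begin{algorithm}[ht]
\caption{Evolving bandits with unknown accuracy}\label{alg:bandit}
\begin{algorithmic}[1]
\Parameters{$K,T\in\mathbb N$; $r\in[\kappa^5T^{2/3},T]$.}
\Init{$X_0=C_0=0$; $S_1=r$.}
\For{$t=1$ \textbf{to} $T$}
\State Compute $\widehat L_t$, $X_t$, $G_t$, $C_t$ and $\widetilde X_t$.
\If{$t=1$ or $(\bar G_t,S_t)\ne(\bar G_{t-1},S_{t-1})$}
\State Begin an \emph{epoch}: restart Algorithm~\ref{alg:momentum} on the experts \eqref{eq:experts} with $\eta=1/S_t$.
\EndIf
\State Let $u_t$ be the mixture of the experts under the output $\nu_t$ of Algorithm~\ref{alg:momentum}.
\State Play $a_t\sim\pi_t=u_t+m_t$, where $m_t=-\kappa^5Q_t(\widetilde X_t-C_t)$.
\State Give Algorithm~\ref{alg:momentum} the loss $u^{i,a}\cdot\Delta C_t$ for each expert $(i,a)$.
\State Compute $B_t=\sum_{\tau\le t}u_\tau\cdot\Delta C_\tau-\min_aC_{t,a}$.
\State Set $S_{t+1}=2S_t$ if $B_t\le-4\kappa^2S_t$, and $S_{t+1}=S_t$ otherwise.
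\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We compare the run with its noiseless counterpart. Define $g^*_t,G^*_t,Q^*_t$ from $X^*$ in the same way as $g_t,G_t,Q_t$ are defined from $X$, and let
\[
\xi_t=\widehat L_t-\Le_t,\qquad F_t=X^*_t-C_t,\qquad m^*_t=-\kappa^5Q_tF_t,\qquad N=-\kappa^5\sum_t\ell_t\cdot Q^*_t\xi_t .
\]
The adversary is oblivious, so $Q^*_t$ is deterministic and $\E[\xi_t]=0$. Hence $\E[N]=0$.

\subsubsection{Drift terms}
Let $e^*$ be the unit vector of the best action. Since $\ell_t=\Delta X^*_t+\Delta E_t$ and $\Delta X^*_t=\Delta C_t+\Delta F_t$,
\begin{equation}\label{eq:split}
\begin{aligned}
\sum_t(\pi_t-e^*)\cdot\ell_t
={}&\underbrace{\sum_t(u_t-e^*)\cdot\Delta C_t}_{\text{coarse regret}\ \le\ B_T}
+\underbrace{\sum_t(u_t-e^*)\cdot\Delta E_t}_{I_1}\\
&+\underbrace{\sum_t\big((u_t-e^*)\cdot\Delta F_t+m^*_t\cdot\Delta X^*_t\big)}_{I_2}
+\underbrace{\sum_tm^*_t\cdot\Delta E_t}_{I_3}
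+\underbrace{\sum_t(m_t-m^*_t)\cdot\ell_t}_{I_4}.
\end{aligned}
\end{equation}

\subsubsection{Bounds}
The first lemma shows that the algorithm is well defined and bounds the coarse regret.

\begin{lemma}\label{lem:coarse}
The following hold in every run of Algorithm~\ref{alg:bandit}.
\begin{enumerate}
\item[(a)] In each round $t$, every action with $g_{t,a}\le r/16$ is safe. Moreover, $\pi_t$ is a distribution with $\pi_{t,a}\ge r/(8KG_{t,a})$ for all $a$.
\item[(b)] There are at most $\kappa$ epochs, and each has $\Psi\le\kappa^3$.
\item[(c)] $B_T\le2\kappa^2r-\kappa^2S_T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
The event $\mathcal E=\{|\xi_{t,a}|\le\rho\sqrt{G_{t,a}}\text{ for all }t,a\}$ has probability at least $1-T^{-4}$. Also, $|N|\le T^4$ in every run.
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $P=\min\{T+D,T^{3/2}\}/r$. On the event $\mathcal E$,
\[
I_1\lesssim\sqrt{T+D},\qquad I_2\le\kappa r,\qquad I_3\lesssim P,\qquad I_4-N\lesssim P+\sqrt{rS_T}.
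\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $K\ge2$ and $r\ge T^{2/3}$ there is a bandit algorithm, depending only on $K$, $T$ and $r$, whose regret on every instance satisfies
\[
R(T)\lesssim r+\frac{\min\{D,T^{3/2}\}}r+\sqrt D .
\]
\end{theorem}
\begin{proof}
Replacing $r$ by $\kappa^5r$ changes only the hidden factor, and the claim is trivial for $r>T$. So we may assume that $r$ is a valid parameter for Algorithm~\ref{alg:bandit}.

Substitute Lemmas~\ref{lem:coarse}(c) and~\ref{lem:drift} into \eqref{eq:split}. Since $A\sqrt{rS_T}\le S_T+A^2r$ for every $A$, the negative term in $B_T$ absorbs the dependence on $S_T$. On $\mathcal E$ we get
\[
\sum_t(\pi_t-e^*)\cdot\ell_t-N\lesssim r+P+\sqrt{T+D}.
\]
The left side has expectation $R(T)$. By Lemma~\ref{lem:noise}, the complement of $\mathcal E$ contributes at most $2$ to this expectation. Finally, $T/r\le r$ and $\sqrt T\le r$.
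\end{proof}

\section{Applications}\label{sec:apps}
In this section $K$ is fixed.

\subsection{The regret frontier}
For $D\le T^2$, an adversary can set all reports to zero and hide a unit gap between two actions in the last $\lfloor\sqrt D\rfloor$ rounds. This is the standard delayed-feedback example, and it gives $\cR(D)\ge\lfloor\sqrt D\rfloor/2$. Together with $\cR(D)\ge\cR(0)$ and Theorems~\ref{thm:lower} and~\ref{thm:upper}, it yields the following.

\begin{corollary}\label{cor:frontier}
Let $T^{2/3}\le r\le T$ and $\phi_r(D)=r+\min\{D,T^{3/2}\}/r+\sqrt D$. Every bandit algorithm with $\cR(0)=r$ has $\cR(D)=\Omega(\phi_r(D)/\ln T)$ for all $D\le T^2$. One algorithm has $\cR(D)=\widetilde O(\phi_r(D))$ for all $D$.
\end{corollary}

For $r<T^{3/4}$ the curve has four parts:
\[
\phi_r(D)\asymp\begin{cases}
r&D\le r^2,\\
D/r&r^2\le D\le T^{3/2},\\
T^{3/2}/r&T^{3/2}\le D\le T^3/r^2,\\
\sqrt D&D\ge T^3/r^2.
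\end{cases}
\]
The two middle parts are the price of not knowing $D$. They disappear at $r=T^{3/4}$.

\subsection{Parameter-independent bounds}
An agent that knows $D$ can take $r=\max\{T^{2/3},\sqrt D\}$ and obtain $\widetilde O(T^{2/3}+\sqrt D)$. No doubling trick, or any other method, recovers this guarantee without knowing $D$.

\begin{corollary}\label{cor:exponent}
A bandit algorithm with $\cR(D)=\widetilde O(T^\alpha+\sqrt D)$ simultaneously for all $D$ exists if and only if $\alpha\ge3/4$.
\end{corollary}
\begin{proof}
For sufficiency, take $r=T^{3/4}$ in Theorem~\ref{thm:upper}. If $\alpha<3/4$, such an algorithm would have $\cR(0)\cR(T^{3/2})=\widetilde O(T^{\alpha+3/4})$, contradicting Theorem~\ref{thm:lower}.
\end{proof}

\section{Discussion}\label{sec:discussion}
The full-information measure of \cite{BM} can be used by a parameter-independent bandit algorithm, but only at a polynomial price, which Corollary~\ref{cor:frontier} identifies. The obstacle is that the agent sees one entry per round. It cannot tell whether revisions move the actions together or separately, and therefore cannot tell whether its reactions to them are profitable.

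Our results have three limits. First, the upper and lower bounds differ by a polynomial in $K$. Second, the algorithm covers $r\ge T^{2/3}$, while Theorem~\ref{thm:lower} applies to every $r$. Third, the lower bound uses cancellation between errors and revisions of rounds that are $\Theta(T)$ steps old. It does not rule out adapting to $\Lambda$, and the bandit bound of \cite{BM} is better than ours when $\Lambda$ is small and revisions stop early. It would be interesting to know how the frontier changes when only the last $d$ rounds may be revised.

\appendix
\section{Deferred proofs from Section \ref{sec:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:legal}]
Call a realization \emph{regular} if each of the variables $z_{j,\tau,a}$, $Z_{j,a}$ and $w_j$ is within $5\sqrt{\ln T}$ standard deviations of zero. There are at most $T^2$ of them, so this fails with probability at most $T^{-10}$. A regular realization has
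\[
|Z_{j,a}|,\,|w_j|\le\frac h8,\qquad|z_{j,\tau,a}|\le\frac h{8\sqrt M}\le\frac14,\qquad\frac{|W_j|}M\le\frac{nh}{8M}\le\frac1{16}.
\]
All its reports and true losses therefore lie in $[0,1]$, and it is a valid oblivious instance.

Subtract $1/2$ per round from all totals. At the end of block $j$, the observed totals are $(W_j+Z_{j,1},\,Z_{j,2})$. The true totals equal these in world A, and equal $(W_j+Z_{j+1,1},\,0)$ in world B. All totals are linear within blocks and constant outside them. So a regular realization has inaccuracy $0$ in world A, and at most $Th/4\le D$ in world B.

The realized regret in world A is $U+\max\{0,-W_n\}$, and $\E\max\{0,-W_n\}=s\sqrt{n/(2\pi)}$. In world B the realized regret is at least $V$. Conditioned on a regular realization, the expectations of $U+\max\{0,-W_n\}$ and $V$ are thus at most $\cR(0)$ and $\cR(D)$, respectively.

Both variables are bounded in absolute value by $2\sum_j(|w_j|+|Z_{j,1}|)$, whose $L^2$ norm is at most $4nb\le T$. By Cauchy--Schwarz, irregular realizations contribute at most $T\cdot T^{-5}\le1/4$.
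\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
All reports during the first $M$ rounds are $1/2$, so $a_1,\dots,a_M$ depend only on the agent's random seed. Condition on the seed and on the walk $W$. Everything the agent observes later is the same function, in both worlds, of the variables $z_{j,\tau,a_\tau}$. There is one such variable for each pair $(j,\tau)$, so in both worlds they are independent $\mathcal N(0,b^2/M)$ variables. Hence $(W,f_0,\dots,f_n)$ has the same law in both worlds, and
\[
\E_{\mathrm B}[U]=\E_{\mathrm A}[U].
\]

Now work in world B. The fraction $f_j$ is a function of the seed and of $\Theta_1,\dots,\Theta_j$. It is independent of $Z_{j+1,1}$, so $\E[f_jZ_{j+1,1}]=0$. For $j\ge1$, write
\[
\Theta_j(\tau,1)=\Big(z_{j,\tau,1}-\frac{Z_{j,1}}M\Big)+\frac{W_{j-1}}M+\frac{Z_{j,1}+w_j}M .
\]
The centered Gaussian vector in the first term is independent of $Z_{j,1}$. So $f_j$ is a function of $Z_{j,1}+w_j$ and of variables that are jointly independent of $(Z_{j,1},w_j)$.

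The variables $Z_{j,1}/b^2-w_j/s^2$ and $Z_{j,1}+w_j$ are jointly Gaussian and uncorrelated. The former is therefore independent of $f_j$. It has mean zero, so
\[
\E[f_jZ_{j,1}]=\frac{b^2}{s^2}\,\E[f_jw_j].
\]
Summing over $j$ gives $\E_{\mathrm B}[V]=(1-b^2/s^2)\E_{\mathrm B}[U]$.
\end{proof}

\section{Deferred proofs from Section \ref{sec:momentum}}
\begin{proof}[Proof of Lemma~\ref{lem:filter}]
We have $E_0=0$ and $\Delta E_t=\ell_t-\Delta X^*_t\in[-2,2]^K$. Let $\alpha_t=\|E_t\|_\infty$ and $b_t=\|L_{t+1}-\Le_t\|_\infty$, so that $\sum_tb_t\le T+D$.

The number $E_{t,a}$ is the projection of $L_{t+1,a}-\Le_{t,a}$ onto an interval that contains $[E_{t-1,a}-1,E_{t-1,a}+1]$. Hence $\alpha_t\le\max\{b_t,\alpha_{t-1}-1\}$. If $\alpha_t\le b_t$, we use $\alpha_t\le\alpha_{t-1}+2$ to get $\alpha_t^2-\alpha_{t-1}^2\le4\alpha_t$. Otherwise $\alpha_{t-1}\ge\alpha_t+1$, so $\alpha_t^2-\alpha_{t-1}^2\le-2\alpha_t$. In both cases
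\[
\alpha_t^2-\alpha_{t-1}^2+2\alpha_t\le6b_t ,
\]
and summing over $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:momentum}]
Write $\Gamma(p,q)=p-v+\|v\|_1p$, where $v_i=p_iq_i^2/(p_i+q_i)^2$. The two partial derivatives of $v_i$ are $q_i^2(q_i-p_i)/(p_i+q_i)^3$ and $2p_i^2q_i/(p_i+q_i)^3$, and both lie in $[-1,1]$. Since $\|v\|_1\le1$,
\begin{equation}\label{eq:lip}
\|\Gamma(p,q)-\Gamma(p',q')\|_1\le4\|p-p'\|_1+2\|q-q'\|_1 .
\end{equation}

\emph{Part (i).} For positive probability vectors, define
\[
\Phi(p,q)=\frac14\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}=\sum_i\frac{q_i^2}{p_i+q_i}-\frac12 .
\]
This function is convex in $q$, and $\Phi(p,q)\ge\|p-q\|_1^2/8$ by Cauchy--Schwarz.

For $y\in[0,1]$, let $p_t(y)$ be the Exponential Weights distribution for the totals $\sum_{\tau<t}x_\tau+yx_t$. Its derivative satisfies $\dot p_i=-\eta p_i(x_{t,i}-p\cdot x_t)$, so $\|\dot p\|_1\le\eta\osc(x_t)$. For fixed $q$, the second formula for $\Phi$ gives
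\[
\frac d{dy}\Phi(p,q)=\eta\sum_i\sigma_ip_i(x_{t,i}-p\cdot x_t)=\eta\,\big(p-\Gamma(p,q)\big)\cdot x_t .
\]
By \eqref{eq:lip}, replacing $\Gamma(p_t(y),q)$ by $\Gamma(p_t,q)$ changes its loss by at most $2\eta\osc(x_t)^2$. Integrating over $y$,
\begin{equation}\label{eq:round}
\Gamma(p_t,q^j_t)\cdot x_t\le\int_0^1p_t(y)\cdot x_t\,dy-\frac{\Phi(p_{t+1},q^j_t)-\Phi(p_t,q^j_t)}\eta+2\eta\osc(x_t)^2 .
\end{equation}
The integrals are the increments of $-\frac1\eta\ln\sum_i\exp(-\eta\sum_{\tau\le t}x_{\tau,i})$. They sum to at most $\min_i\sum_tx_{t,i}+(\ln n)/\eta$. Since $q^j_1=p_1$ and $\Phi\ge0$,
\[
\sum_{t=1}^m\big(\Phi(p_{t+1},q^j_t)-\Phi(p_t,q^j_t)\big)\ge\sum_{t=2}^m\big(\Phi(p_t,q^j_{t-1})-\Phi(p_t,q^j_t)\big).
\]
Each term on the right is at least $\mu_j\|p_t-q^j_t\|_1/8$. This is clear if $q^j_t=p_t$. Otherwise the anchor moved a fraction $\mu_j/\delta$ of the way to $p_t$, where $\delta=\|p_t-q^j_{t-1}\|_1$. Convexity then bounds the term below by $(\mu_j/\delta)\Phi(p_t,q^j_{t-1})\ge\mu_j\delta/8$. Summing \eqref{eq:round} over $t$ and averaging over $j$ proves (i).

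\emph{Part (ii).} Each anchor moves straight toward $p_t$, so
\[
\|\Delta q^j_t\|_1=\|p_t-q^j_{t-1}\|_1-\|p_t-q^j_t\|_1\le\|\Delta p_t\|_1+\|p_{t-1}-q^j_{t-1}\|_1-\|p_t-q^j_t\|_1 .
\]
Its total movement is therefore at most that of $p_t$, which is at most $\eta\sum_t\osc(x_t)$. Now apply \eqref{eq:lip}.

\emph{Part (iii).} Write $\mu=\mu_j$, and replace $p_t$ and all faster anchors by $q^j_t$:
\[
\bar\nu_t=\frac1J\sum_{k=1}^J\Gamma\big(q^j_t,\,q_t^{\max\{k,j\}}\big).
\]
By \eqref{eq:lip}, $\|\Delta\bar\nu_t\|_1\le6\mu$ and $\|\nu_t-\bar\nu_t\|_1\le6\sum_{k\le j}\|p_t-q^k_t\|_1$. As $\mu_k\ge\mu$ for $k\le j$, we get $\sum_t\|\nu_t-\bar\nu_t\|_1\le6\Psi/\mu$.

Let $\nu'_t=\min\{1,\mu(t-1),\mu(m-t)\}\,\bar\nu_t$. Then $\nu'_1=\nu'_m=0$, $\|\Delta\nu'_t\|_1\le7\mu$ and $\sum_t\|\nu_t-\nu'_t\|_1\le(6\Psi+2)/\mu$. Summation by parts gives
\[
\sum_t\nu_t\cdot\Delta Y_t\le\frac{2(6\Psi+2)}\mu+\sum_{t<m}(\nu'_t-\nu'_{t+1})\cdot Y_t ,
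\]
which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Let $A=\ln K+18$. Play the output of Algorithm~\ref{alg:momentum} on the losses $x_t=\Delta X^*_t$, with $\eta=1/S$ and initially $S=\sqrt T$. Whenever $\Psi$ reaches $24JA$, double $S$ and restart.

Since $\osc(x_t)\le3$, Lemma~\ref{lem:momentum}(i) bounds the regret of a run on these losses by $AS$, and that of a completed run by $-2AS$. The total is therefore at most $A\sqrt T$. A completed run has $2AS\le3T$, so there are $O(\ln T)$ runs. Each has $\Psi\le24JA+2$.

Passing to the true losses adds $\sum_t(\nu_t-e^*)\cdot\Delta E_t$, where $e^*$ is the unit vector of the best action. This is $\widetilde O(\sqrt{T+D})$ by Lemma~\ref{lem:filter} and Lemma~\ref{lem:momentum}(iii) with $j=\lceil\log_2\sqrt{T+D}\rceil$. This index lies in $[J]$ because $T+D\le T^2$.
\end{proof}

\section{Deferred proofs from Section \ref{sec:bandit}}
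\subsection{Preliminaries}
We have $r\le G_{t,a}\le3T$ and $0\le\Delta G_{t,a}\le3$. In particular, $\|v\|_t$ is nonincreasing in $t$. From $|v_a-y(v)|\le\sqrt{G_{t,a}}\|v\|_t$ and Cauchy--Schwarz,
\begin{equation}\label{eq:norms}
|(Q_tv)_a|\le\frac{\|v\|_t}{\sqrt{G_{t,a}}},\qquad\|v\|_t\le\sqrt{\frac Kr}\,\|v\|_\infty,\qquad\|Q_tv\|_1\le\sqrt{\frac Kr}\,\|v\|_t ,
\end{equation}
and $\osc(v)\le2\sqrt{3T}\|v\|_t$. The assumption $r\ge\kappa^5T^{2/3}$ gives $56K\kappa^5\omega\sqrt T\le r$. Therefore
\begin{equation}\label{eq:small}
\|v\|_t\le4\omega\quad\Longrightarrow\quad\osc(v)\le\frac r{16}\quad\text{and}\quad\kappa^5|(Q_tv)_a|\le\frac r{8KG_{t,a}} .
\end{equation}

Suppose $Q'$ is defined by scales $G'$ with $|G'_a/G_{t,a}-1|\le\delta\le\frac12$ for all $a$. The definition of the seminorm as a minimum gives $-2\delta Q_t\preceq Q'-Q_t\preceq2\delta Q_t$, and so
\begin{equation}\label{eq:perturb}
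|v'\cdot(Q'-Q_t)v|\le2\delta\,\|v\|_t\|v'\|_t .
\end{equation}

Since $\|X_{t-1}-C_{t-1}\|_t\le2\omega$, the coarse path satisfies
\begin{equation}\label{eq:step}
\|\Delta C_t\|_t=\max\{0,\|X_t-C_{t-1}\|_t-2\omega\}\le\|\Delta X_t\|_t\le2\sqrt{K/r}.
\end{equation}

Finally, any two experts $u,u'$ of round $t$ satisfy
\begin{equation}\label{eq:osc}
|(u-u')\cdot v|\le3\kappa^2\sqrt{S_t}\,\|v\|_t .
\end{equation}
To see this, shift $v$ so that $y(v)=0$. Then $|(u^{i,a}-\gamma)\cdot v|\le(\beta_a\bar G_{t,a}^{1/2}+\bar G_{t,i}^{1/2})\|v\|_t\le\frac32\kappa^2\sqrt{S_t}\|v\|_t$.

\subsection{Coarse regret bound}
\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Suppose a safe action exists in round $t$. Then $u_t$ is a distribution with $u_{t,a}\ge\gamma_a\ge r/(4KG_{t,a})$. The entries of $m_t$ sum to zero, and $\|\widetilde X_t-C_t\|_t\le4\omega$. So \eqref{eq:small} gives the claim about $\pi_t$.

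We prove the claim about safety by induction. It holds in round $1$, where all scales equal $r$. Assume that it holds in rounds $1,\dots,t$. We first derive bounds for these rounds, and then treat round $t+1$.

\emph{Number of epochs.} By \eqref{eq:step} and \eqref{eq:small}, $|\Delta B_\tau|\le\osc(\Delta C_\tau)\le r/16$, where $B_0=0$. So the level never exceeds $Tr$. The level and each rounded scale change at most $\log_2T$ times. The number of epochs is thus at most $1+(K+1)\log_2T\le\kappa$.

\emph{One epoch.} Let $d_{\tau,a}=C_{\tau,a}-\min_iC_{\tau,i}$. By \eqref{eq:small}, $|d_{\tau,a}-g_{\tau,a}|\le r/16$. Consider an initial segment $(t_0,t_1]$ of an epoch with level $S$, where $t_1\le t$. Let $i$ minimize $C_{t_1,i}$. Then $g_{t_1,i}\le r/16$, so $i$ is safe. For every $a$,
\begin{align*}
u^{i,a}\cdot(C_{t_1}-C_{t_0})-\Big(\min_kC_{t_1,k}-\min_kC_{t_0,k}\Big)&=u^{i,a}\cdot(d_{t_1}-d_{t_0})\\
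&\le r+\beta_a(d_{t_1,a}-d_{t_0,a}).
\end{align*}
Here we used $d_{t_1,i}=0$, $d_{t_0}\ge0$ and $\gamma\cdot d_{t_1}\le\sum_k2\gamma_k\bar G_{t_1,k}=r$.

There are at most $K^2$ experts. By \eqref{eq:step} and \eqref{eq:osc}, the last term of Lemma~\ref{lem:momentum}(i) is at most $72K\kappa^4T/r\le r$. Since $2S\ln K+2r\le\kappa S$, we obtain for every $a$
\begin{equation}\label{eq:epoch}
B_{t_1}-B_{t_0}\le\kappa S-\frac{S\Psi}{8J}+\beta_a(d_{t_1,a}-d_{t_0,a}).
\end{equation}
For $a=i$ the last term is nonpositive.

\emph{One level.} By \eqref{eq:epoch}, $B$ stays at most $\kappa^2S$ above its value at the start of level $S$. That value is $0$ for $S=r$, and at most $-2\kappa^2S$ for $S>r$. Hence $B_\tau\le2\kappa^2r-\kappa^2S_\tau$.

We also have $B_\tau\ge-5\kappa^2S_\tau$, by induction on $\tau$. Indeed, $B_{\tau-1}>-4\kappa^2S_\tau$ whether or not the level has just doubled, and $|\Delta B_\tau|\le r/16$. So every segment as above satisfies
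\begin{equation}\label{eq:drop}
B_{t_1}-B_{t_0}\ge-6\kappa^2S .
\end{equation}
Combining \eqref{eq:drop} with \eqref{eq:epoch} for $a=i$ gives $\Psi\le56J\kappa^2\le\kappa^3$.

\emph{Round $t+1$.} Suppose that $g_{t+1,a}\le r/16$ but $H\triangleq\bar G_{t+1,a}>\kappa^4S_{t+1}$. Let $t'+1$ be the first round in which the rounded scale of $a$ equals $H$. An epoch begins in that round, and $g_{t'+1,a}>H/2$. Gaps change by at most $3$ per round, so $d_{t',a}-d_{t,a}\ge H/4$.

The interval $(t',t]$ consists of at most $\kappa$ initial segments of epochs. On one of them, $d_{\cdot,a}$ falls by at least $H/(4\kappa)$. Its level $S$ is at most $S_{t+1}$, so $\beta_a=\kappa^4S/(2H)$ there. Then \eqref{eq:epoch} gives $B_{t_1}-B_{t_0}\le\kappa S-\kappa^3S/8$, which contradicts \eqref{eq:drop}.

This completes the induction. Parts (b) and (c) are the bounds above with $t=T$.
\end{proof}

\subsection{Noise bound}
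\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use Freedman's inequality \cite{Fr} in the following form. Suppose that each of at most $T$ martingale differences has absolute value and conditional variance at most $v$. Then their sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2Tv+2vy/3))$.

Fix $t$, $a$ and $H\in\{r,2r,4r,\dots\}$ with $H\le6T$. The reports are fixed in advance, so
\[
\ell^{(t-1)}_{\tau,a}\left(\frac{\mathbf 1[a_\tau=a]}{\pi_{\tau,a}}-1\right)\mathbf 1[G_{\tau,a}\le H],\qquad\tau<t,
\]
are martingale differences. By Lemma~\ref{lem:coarse}(a) we may take $v=8KH/r\le T$. For $y=30\sqrt{Tv}\ln T$, the failure probability is at most $T^{-7}$. Take a union bound over the at most $T^3$ triples $(t,a,H)$. For $H=\bar G_{t,a}\le2G_{t,a}$, the sum equals $\xi_{t,a}$ and $y\le\rho\sqrt{G_{t,a}}$.

In every run $1/\pi_{\tau,a}\le T$, so $\|\xi_t\|_\infty\le T^2$. Applying \eqref{eq:norms} to $Q^*_t$ gives $|N|\le\kappa^5KT^3/r\le T^4$.
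\end{proof}

\subsection{Drift bounds}
\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The median is $1$-Lipschitz in the maximum norm. By induction, on $\mathcal E$,
\begin{equation}\label{eq:close}
|X_{t,a}-X^*_{t,a}|\le\max_{\tau\le t}|\xi_{\tau,a}|\le\rho\sqrt{G_{t,a}} .
\end{equation}
Hence $\|\xi_t\|_t\le\omega$, $\|X_t-X^*_t\|_t\le\omega$ and $\|F_t\|_t\le3\omega$. We will repeatedly use $\omega\sqrt{K/r}\lesssim\sqrt T/r$.

\emph{The term $I_1$.} In each epoch, apply Lemma~\ref{lem:momentum}(iii) to the vectors $Y_t=(u^{i,a}\cdot E_t)_{i,a}$, with $j=\lceil\log_2\sqrt{T+D}\rceil$. Lemmas~\ref{lem:filter} and~\ref{lem:coarse}(b) give
\[
I_1\le21\mu_j(T+D)+\frac{\kappa(12\kappa^3+4)}{\mu_j}+\|E_T\|_\infty\lesssim\sqrt{T+D}.
\]

\emph{The term $I_2$.} Here the linear term pays for the lag of the coarse path. Let $A=\sum_t\|\Delta C_t\|_t$. Since $F_0=0$, summation by parts gives
\[
\sum_t(u_t-e^*)\cdot\Delta F_t=(u_T-e^*)\cdot F_T+\sum_{t<T}(u_t-u_{t+1})\cdot F_t .
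\]
At most $\kappa$ of these terms correspond to the last round of an epoch, and each is at most $\osc(F_t)\le r$. Inside an epoch with level $S$, \eqref{eq:osc} gives
\[
(u_t-u_{t+1})\cdot F_t\le\tfrac92\kappa^2\sqrt S\,\omega\,\|\nu_{t+1}-\nu_t\|_1 .
\]
By Lemma~\ref{lem:momentum}(ii) and \eqref{eq:osc}, the total movement of $\nu_t$ in the epoch is at most $18\kappa^2S^{-1/2}\sum_t\|\Delta C_t\|_t$, where the sum is over that epoch. Therefore
\begin{equation}\label{eq:lag}
\sum_t(u_t-e^*)\cdot\Delta F_t\le\kappa r+81\kappa^4\omega A .
\end{equation}

Next, $m^*_t\cdot\Delta X^*_t=-\kappa^5(\Delta F_t+\Delta C_t)\cdot Q_tF_t$. The seminorms are nonincreasing in $t$, so
\[
\sum_t\Delta F_t\cdot Q_tF_t\ge\frac12\sum_t\big(\|F_t\|_t^2-\|F_{t-1}\|_t^2\big)\ge0 .
\]
If $\Delta C_t\ne0$, then it is a positive multiple of $X_t-C_t$, and $\|X_t-C_t\|_t=2\omega$. Writing $F_t=(X_t-C_t)+(X^*_t-X_t)$ gives
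\[
\Delta C_t\cdot Q_tF_t\ge(2\omega-\omega)\|\Delta C_t\|_t .
\]
Thus $\sum_tm^*_t\cdot\Delta X^*_t\le-\kappa^5\omega A$. Adding \eqref{eq:lag} and using $\kappa\ge81$ yields $I_2\le\kappa r$.

\emph{The term $I_3$.} By \eqref{eq:norms}, $\|m^*_t\|_1\lesssim\sqrt T/r$. Since $\|\Delta E_t\|_\infty\le2$, this gives $I_3\lesssim T^{3/2}/r$. For the other bound, write
\[
\Delta m^*_{t+1}=-\kappa^5\big(Q_{t+1}\Delta F_{t+1}+(Q_{t+1}-Q_t)F_t\big).
\]
By \eqref{eq:norms} and \eqref{eq:step}, $\|Q_{t+1}\Delta F_{t+1}\|_1\le4K/r$. By \eqref{eq:perturb} with $\delta=3/r$, we have $\|(Q_{t+1}-Q_t)F_t\|_1\lesssim\sqrt T/r^2\le1/r$. Summation by parts and Lemma~\ref{lem:filter} now give
\[
I_3\lesssim\frac{\sqrt T}r\|E_T\|_\infty+\frac1r\sum_t\|E_t\|_\infty\lesssim\frac{T+D}r .
\]

\emph{The term $I_4$.} Let $\varepsilon_t=\widetilde X_t-X^*_t-\xi_t$. Then
\begin{equation}\label{eq:four}
I_4-N=-\kappa^5\sum_t\ell_t\cdot Q_t\varepsilon_t+\kappa^5\sum_t\ell_t\cdot(Q^*_t-Q_t)\xi_t .
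\end{equation}
The number $\widetilde X_{t,a}$ is the projection of $\Le_{t,a}+\xi_{t,a}$ onto an interval of length $4\rho\sqrt{G_{t,a}}$. By \eqref{eq:close}, this interval contains $X^*_{t,a}+\xi_{t,a}$. Hence
\[
|\varepsilon_{t,a}|\le\min\big\{|\Le_{t,a}-X^*_{t,a}|,\ 4\rho\sqrt{G_{t,a}}\big\}.
\]
Lemma~\ref{lem:filter} gives $\sum_t\|\Le_t-X^*_t\|_\infty\le4(T+D)$. By \eqref{eq:norms}, the first sum in \eqref{eq:four} is therefore $\lesssim P$ in absolute value.

For the second sum we compare the scales. By \eqref{eq:small}, $|g_{\tau,a}-g^*_{\tau,a}|\le r/16$ for all $\tau$ and $a$. So by Lemma~\ref{lem:coarse}(a), the minimizers of both $X_\tau$ and $X^*_\tau$ are safe in round $\tau$. Applying \eqref{eq:close} to these two actions gives
\[
\big|\min_iX_{\tau,i}-\min_iX^*_{\tau,i}\big|\le\rho\kappa^2\sqrt{S_T}.
\]
It follows that $|G^*_{t,a}-G_{t,a}|\le\min\{r/16,\ \rho\sqrt{G_{t,a}}+\rho\kappa^2\sqrt{S_T}\}$. Thus \eqref{eq:perturb} applies to $Q^*_t$ with $\delta=\min\{1/16,\ 2\rho\kappa^2\sqrt{S_T}/r\}$, and
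\[
\sum_t|\ell_t\cdot(Q^*_t-Q_t)\xi_t|\le2\delta T\omega\sqrt{K/r}\lesssim\frac{T^2}{r^3}\sqrt{rS_T}\le\sqrt{rS_T},
\]
where the last step uses $r\ge T^{2/3}$.
\end{proof}

\end{document}
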